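# Three Comparisons Suffice: A Short Proof of Support Selection Consistency for SMART

Claude

*Autonomous unpublished manuscript*

## Abstract

When two environments share a latent representation, a basic task is to determine which features have changed their loadings. The SMART estimator does this with a group penalty on the loading differences, and its main guarantee is exact recovery of the changed set with probability tending to one. The existing proof passes through estimation rates, singular vector perturbation, a closed form for the loadings, and a verification that the norm constraints are inactive. We give a short proof from first principles. It applies one inequality, obtained by expanding a square, at three feasible points. The argument is deterministic, involves no rotations, and allows the constraints to be active. It also proves more than the original statement: both restrictions on the tuning parameter that involve the number of changed features can be deleted.

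## 1 Introduction

Factor models describe many features through a few latent variables. If the same units are observed in two environments, a change in how one feature depends on these variables appears as a nonzero row in the difference of two loading matrices. The paper *SMART: A Modular Two-Stage Framework for Structural Representation Attribution*, cited below as [SMART], estimates the set of such rows by a penalized low-rank factorization. Its main result, Theorem 3.6, says that this set is recovered exactly with probability tending to one.

The difficulty is that the factors are estimated together with the loadings, over a bounded nonconvex set. The proof in [SMART] first bounds the reconstruction error (its Theorem 3.2). It converts this into a bound for the rotated factors (its Theorem 3.3) using the perturbation theorem of Yu et al. (2015). Five lemmas and a proposition then analyze a soft-thresholding rule. A last argument shows that the loading constraints are slack, so that this rule agrees with the estimator.

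In this paper, we replace that chain by comparing the minimizer with three feasible points.

1. **Shrink the true differences.** The penalty absorbs the shrinkage bias, so the fitted factor space is accurate up to the noise alone.
2. **Erase one fitted difference.** This shows that no unchanged feature is selected.
3. **Replace one fitted feature by the projected truth.** This shows that no changed feature is missed.

Shrinking and projecting both preserve the constraints, so we never need to solve for the minimizer or ask whether a constraint binds. The first comparison produces no term that depends on the number $s$ of changed features, and $s$ therefore disappears from the theorem. The complete proof is in Appendix A. It invokes no result from [SMART] or elsewhere beyond elementary linear algebra.

## 2 Related Work

**Changes in Factor Loadings.** Cheng et al. (2016) use an adaptive group Lasso to determine the number of factors and the stability of the loadings across a break. The model, estimator and conditions studied here are those of [SMART], whose proof is the only earlier one we know for this theorem. We keep its plan of controlling the factor space first and individual features afterwards. Our Equation (9) and the last inequality of Step 3 are projection versions of its Lemmas C.3 and C.4, each derived here in one line.

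**Group Penalties under Rank Constraints.** Bunea et al. (2012) and Chen & Huang (2012) combine a group Lasso with a rank constraint in multivariate regression. He & Huang (2016) prove selection consistency for the global minimizer with adaptive weights. They exclude false selections by setting the irrelevant fitted rows to zero and comparing objective values. Our second comparison is this device, applied to a single feature.

**Relation to Noiseless Comparisons and Variational Subspace Bounds.** Measuring a penalized estimator against its noiseless counterpart is an established idea for the Lasso (Meinshausen & Yu, 2009; van de Geer, 2018), where the bias of the noiseless solution is then analyzed separately. Our first comparison uses this idea. The observation specific to the present problem is that the bias only rescales columns, so it leaves the factor space unchanged. The passage from an objective value to a distance between projections is a standard trace computation, in the spirit of the curvature lemma of Vu & Lei (2013).

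## 3 Methodology

We first recall the estimator and then state the results. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices, and $\langle\cdot,\cdot\rangle$ is the associated inner product. We write $\sigma_i$ for the $i$th largest singular value and $a\ll b$ for $a/b\to0$. Limits are taken as $n,p\to\infty$.

### 3.1 Stage I: Signal Recovery

The true signals in the two environments are

$$
\mathbf M^{(k)*}=\mathbf F^*(\mathbf B^{(k)*})^\top,\qquad \mathbf F^*\in\mathbb R^{n\times r^*},\quad \mathbf B^{(k)*}\in\mathbb R^{p\times r^*},\quad k\in\{1,2\}.
$$

Let $\Delta\boldsymbol b_j^*$ be the $j$th row of $\mathbf B^{(2)*}-\mathbf B^{(1)*}$, and set

$$
\mathcal S^*=\{j:\Delta\boldsymbol b_j^*\ne\mathbf 0\},\qquad s=|\mathcal S^*|,\qquad \beta_{\min}=\min_{j\in\mathcal S^*}\|\Delta\boldsymbol b_j^*\|.
$$

The first stage may be any procedure that returns estimates $\tilde{\mathbf M}^{(1)},\tilde{\mathbf M}^{(2)}\in\mathbb R^{n\times p}$. We write $\boldsymbol e_j^{(k)}$ for column $j$ of the error $\tilde{\mathbf M}^{(k)}-\mathbf M^{(k)*}$.

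### 3.2 Stage II: Penalized Attribution

For a constant $C$, let $\mathcal F(C)$ consist of the triples $(\mathbf F,\mathbf B^{(1)},\mathbf B^{(2)})$ with $r$ columns such that $n^{-1}\mathbf F^\top\mathbf F=\mathbf I_r$ and every row of each matrix has norm at most $C$. Given $\lambda>0$, the estimator $(\hat{\mathbf F},\hat{\mathbf B}^{(1)},\hat{\mathbf B}^{(2)})$ is a global minimizer over this compact set of

$$
\mathcal Q=\sum_{k=1}^2\big\|\tilde{\mathbf M}^{(k)}-\mathbf F(\mathbf B^{(k)})^\top\big\|^2+\lambda\sum_{j=1}^p\big\|\boldsymbol b_j^{(2)}-\boldsymbol b_j^{(1)}\big\|,\tag{1}
$$

where $\boldsymbol b_j^{(k)}$ is row $j$ of $\mathbf B^{(k)}$. The selected set is $\hat{\mathcal S}=\{j:\hat{\boldsymbol b}_j^{(2)}\ne\hat{\boldsymbol b}_j^{(1)}\}$.

### 3.3 A Deterministic Guarantee

Put $\sigma=\sigma_{r^*}(\mathbf B^{(1)*})$. The first stage enters only through the three numbers

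$$
\rho=\max_{k,j}\big\|n^{-1}(\mathbf F^*)^\top\boldsymbol e_j^{(k)}\big\|,\qquad
\kappa=\max_{k,j}\frac{\|\boldsymbol e_j^{(k)}\|}{\sqrt n},\qquad
\delta=\frac{6\max_k\|\tilde{\mathbf M}^{(k)}-\mathbf M^{(k)*}\|}{\sqrt n\,\sigma}.
$$

*Condition* (C1). The true triple $(\mathbf F^*,\mathbf B^{(1)*},\mathbf B^{(2)*})$ belongs to $\mathcal F(C)$.

This condition remains true when $C$ is enlarged. It therefore covers every choice of the radius of the feasible set that is at least as large as the true row norms.

**Proposition 3.1.** *Let $r=r^*$, $\sigma>0$ and $\mathcal S^*\neq\emptyset$, and assume Condition (C1). If*

$$
2(\rho+\delta\kappa)\le\frac{\lambda}{n}<\frac{(1-\delta)\beta_{\min}}{4},\tag{2}
$$

*then every global minimizer of Equation (1) over $\mathcal F(C)$ has $\hat{\mathcal S}=\mathcal S^*$.*

In the proof, $\delta$ bounds the error in the factor space, and the left side of Equation (2) bounds the noise of any one feature within the fitted space.

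### 3.4 Support Selection Consistency

The other two conditions of [SMART] are the following.

*Condition* (C2). $\sigma_1(\mathbf M^{(1)*})\asymp\sigma_{r^*}(\mathbf M^{(1)*})$, and $\sigma_{r^*}(\mathbf B^{(k)*})\asymp\sigma_{\mathbf B}$ for $k\in\{1,2\}$.

*Condition* (C3). $\rho=O_p(\rho_n)$ for some positive sequence $\rho_n$, and $\kappa=O_p(1)$.

**Theorem 3.2.** *Let $r=r^*$ and $\mathcal S^*\ne\emptyset$, and assume Conditions (C1) to (C3). Let $err$ be a sequence such that $\max_k\|\tilde{\mathbf M}^{(k)}-\mathbf M^{(k)*}\|\lesssim err$ with probability tending to one. If*

$$
\max\Big\{n\rho_n,\ \frac{\sqrt n\,err}{\sigma_{\mathbf B}}\Big\}\ll\lambda\le\frac{n\beta_{\min}}5,\tag{3}
$$

*then $\mathbb P(\hat{\mathcal S}=\mathcal S^*)\to1$.*

Theorem 3.6 of [SMART] has the same hypotheses and conclusion, with Equation (3) replaced by

$$
\max\Big\{n\rho_n,\ \frac{\sqrt n\,err}{\sigma_{\mathbf B}},\ \frac{ns}{\sigma_{\mathbf B}^2}\Big\}\ll\lambda\ll\min\Big\{n\beta_{\min},\ \frac{n\vee p}{s}\Big\}.\tag{4}
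$$

Every sequence satisfying Equation (4) eventually satisfies Equation (3), so Theorem 3.2 contains that theorem in full. From Condition (C2), our proof uses only $\sigma\gtrsim\sigma_{\mathbf B}$.

To compare the two ranges, take $n=p$, $\sigma_{\mathbf B}\asymp err\asymp\sqrt n$, $\rho_n=\sqrt{(\log n)/n}$ and $\beta_{\min}\asymp1$. Equation (4) can then hold only if $s\ll\sqrt{n/\log n}$. Equation (3) becomes $\sqrt{n\log n}\ll\lambda\le n\beta_{\min}/5$, for any $1\le s\le p$.

*Remark* 3.3. The upper limit in Equation (3) has the correct order. With an exact first stage, Equation (7) below holds for every $\lambda>0$ and gives $\hat{\mathcal S}=\{j:\|\Delta\boldsymbol b_j^*\|>\lambda/n\}$. Recovery then fails whenever $\lambda\ge n\beta_{\min}$.

## 4 Conclusion

Support selection consistency for SMART follows from comparing the minimizer with three explicit feasible points. Using the shrunken truth as the first of these points also removes the sparsity restrictions from the theorem. As in [SMART], the guarantee concerns a global minimizer at the correct rank. We have not addressed whether alternating minimization finds such a point, or the extension to more than two environments.

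## References

[SMART] *SMART: A Modular Two-Stage Framework for Structural Representation Attribution.* Manuscript.

Bunea, F., She, Y., and Wegkamp, M. H. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Annals of Statistics*, 40(5), 2359–2388.

Chen, L. and Huang, J. Z. (2012). Sparse reduced-rank regression for simultaneous dimension reduction and variable selection. *Journal of the American Statistical Association*, 107(500), 1533–1545.

Cheng, X., Liao, Z., and Schorfheide, F. (2016). Shrinkage estimation of high-dimensional factor models with structural instabilities. *Review of Economic Studies*, 83(4), 1511–1543.

He, K. and Huang, J. Z. (2016). Asymptotic properties of adaptive group Lasso for sparse reduced rank regression. arXiv:1609.06806.

Meinshausen, N. and Yu, B. (2009). Lasso-type recovery of sparse representations for high-dimensional data. *Annals of Statistics*, 37(1), 246–270.

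van de Geer, S. (2018). On tight bounds for the Lasso. arXiv:1804.00989.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics*, 41(6), 2905–2947.

Yu, Y., Wang, T., and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102(2), 315–323.

## A Proofs of the Theoretical Guarantees

**Proof of Proposition 3.1:** Put $\tau=\lambda/n$. We represent a feasible triple by the sum and the difference of its two fitted signals,

$$
\Theta=n^{-1/2}\big(\mathbf F(\mathbf B^{(2)}+\mathbf B^{(1)})^\top,\ \mathbf F(\mathbf B^{(2)}-\mathbf B^{(1)})^\top\big)\in\mathbb R^{n\times2p}.
$$

Let $\Theta^*$ and $\hat\Theta$ represent the truth and the minimizer, and set

$$
\mathbf Y=n^{-1/2}\big(\tilde{\mathbf M}^{(2)}+\tilde{\mathbf M}^{(1)},\ \tilde{\mathbf M}^{(2)}-\tilde{\mathbf M}^{(1)}\big),\qquad\mathbf E=\mathbf Y-\Theta^*.
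$$

A subscript $j$ on an $n\times2p$ matrix selects columns $j$ and $p+j$. We write $\Theta_j=(\boldsymbol a_j,\boldsymbol d_j)$. Since $n^{-1/2}\mathbf F$ is an isometry, $\|\boldsymbol d_j\|=\|\boldsymbol b_j^{(2)}-\boldsymbol b_j^{(1)}\|$. For a given $\mathbf F$, the feasible loadings correspond exactly to the matrices $\Theta$ with

$$
\boldsymbol a_j,\boldsymbol d_j\in\operatorname{col}(\mathbf F),\qquad\|\boldsymbol a_j\pm\boldsymbol d_j\|\le2C\qquad\text{for all }j.\tag{5}
$$

By convexity, these norm bounds survive multiplying $\boldsymbol d_j$ by a number in $[0,1]$. They also survive applying an orthogonal projection to $\Theta_j$.

The parallelogram law gives $\mathcal Q/n=\frac12\|\mathbf Y-\Theta\|^2+\tau\sum_j\|\boldsymbol d_j\|$. For any feasible $\Theta$, put $\mathbf H=\hat\Theta-\Theta$. Expanding the square in $\mathcal Q(\hat\Theta)\le\mathcal Q(\Theta)$ yields

$$
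\tfrac12\|\mathbf H\|^2\le\langle\mathbf Y-\Theta,\mathbf H\rangle+\tau\sum_{j}\big(\|\boldsymbol d_j\|-\|\hat{\boldsymbol d}_j\|\big).\tag{6}
$$

We use this inequality three times. Let $\mathbf P=n^{-1}\hat{\mathbf F}\hat{\mathbf F}^\top$ and $\mathbf P^*=n^{-1}\mathbf F^*(\mathbf F^*)^\top$ be the orthogonal projections onto the fitted and true factor spaces.

*Step 1 (shrink the true differences).* Let $\boldsymbol g_j=\boldsymbol d_j^*/\max\{\tau,\|\boldsymbol d_j^*\|\}$, and take $\Theta_j=(\boldsymbol a_j^*,\ \boldsymbol d_j^*-\tau\boldsymbol g_j)$ for all $j$. By Equation (5), this is feasible with factor $\mathbf F^*$. We have $\mathbf Y_j-\Theta_j=\mathbf E_j+(\mathbf 0,\tau\boldsymbol g_j)$, $\langle\boldsymbol g_j,\boldsymbol d_j\rangle=\|\boldsymbol d_j\|$ and $\|\boldsymbol g_j\|\le1$. Equation (6) therefore gives

$$
\tfrac12\|\mathbf H\|^2\le\langle\mathbf E,\mathbf H\rangle+\tau\sum_j\big(\langle\boldsymbol g_j,\hat{\boldsymbol d}_j\rangle-\|\hat{\boldsymbol d}_j\|\big)\le\|\mathbf E\|\,\|\mathbf H\|.\tag{7}
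$$

By the parallelogram law, $\|\mathbf E\|\le2n^{-1/2}\max_k\|\tilde{\mathbf M}^{(k)}-\mathbf M^{(k)*}\|=\sigma\delta/3$. Hence $\|\mathbf H\|\le2\sigma\delta/3$.

Since $\tau<\beta_{\min}/4$, each column of $\Theta$ is the corresponding column of $\Theta^*$ times a number in $[3/4,1]$. Thus, in the positive semidefinite order,

$$
\Theta\Theta^\top\succeq\tfrac12\Theta^*(\Theta^*)^\top=\frac1n\sum_{k=1}^2\mathbf M^{(k)*}(\mathbf M^{(k)*})^\top\succeq\sigma^2\mathbf P^*.
$$

Using $\operatorname{tr}\mathbf P=\operatorname{tr}\mathbf P^*=r$ and then $(\mathbf I-\mathbf P)\hat\Theta=\mathbf 0$, we obtain

$$
\frac{\sigma^2}2\|\mathbf P-\mathbf P^*\|^2=\sigma^2\operatorname{tr}\{(\mathbf I-\mathbf P)\mathbf P^*\}\le\|(\mathbf I-\mathbf P)\Theta\|^2=\|(\mathbf I-\mathbf P)\mathbf H\|^2\le\frac{4\sigma^2\delta^2}{9}.\tag{8}
$$

So $\|\mathbf P-\mathbf P^*\|\le\delta$. The parallelogram law also gives $\|\mathbf P^*\mathbf E_j\|\le2\rho$ and $\|\mathbf E_j\|\le2\kappa$. By Equation (2),

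$$
\|\mathbf P\mathbf E_j\|\le\|\mathbf P^*\mathbf E_j\|+\delta\|\mathbf E_j\|\le2(\rho+\delta\kappa)\le\tau\qquad\text{for all }j.\tag{9}
$$

*Step 2 (erase one fitted difference).* Fix $j\notin\mathcal S^*$. Let $\Theta$ be $\hat\Theta$ with $\hat{\boldsymbol d}_j$ replaced by $\mathbf 0$. By Equation (5), this is feasible with factor $\hat{\mathbf F}$. The matrix $\mathbf H$ vanishes outside column $p+j$, where it equals $\hat{\boldsymbol d}_j=\mathbf P\hat{\boldsymbol d}_j$. In that column $\mathbf Y-\Theta$ agrees with $\mathbf E$, because $\boldsymbol d_j^*=\mathbf 0$. Equations (6) and (9) give

$$
\tfrac12\|\hat{\boldsymbol d}_j\|^2\le\big(\|\mathbf P\mathbf E_j\|-\tau\big)\|\hat{\boldsymbol d}_j\|\le0.
$$

Hence $j\notin\hat{\mathcal S}$.

*Step 3 (insert the projected truth).* Fix $j\in\mathcal S^*$. Let $\Theta$ be $\hat\Theta$ with $\hat\Theta_j$ replaced by $\mathbf P\Theta_j^*$. By Equation (5), this is again feasible with factor $\hat{\mathbf F}$. Now $\mathbf H$ vanishes outside the block $\mathbf H_j=\mathbf P\mathbf H_j$, so $\langle\mathbf Y-\Theta,\mathbf H\rangle=\langle\mathbf P\mathbf E_j,\mathbf H_j\rangle$. The penalty term in Equation (6) is at most $\tau\|\mathbf H_j\|$ by the triangle inequality. With Equation (9), this gives $\frac12\|\mathbf H_j\|^2\le2\tau\|\mathbf H_j\|$, and so $\|\hat{\boldsymbol d}_j-\mathbf P\boldsymbol d_j^*\|\le4\tau$. Since $\mathbf P^*\boldsymbol d_j^*=\boldsymbol d_j^*$, and Equation (2) forces $\delta<1$,

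$$
\|\hat{\boldsymbol d}_j\|\ge\|\boldsymbol d_j^*\|-\|(\mathbf P-\mathbf P^*)\boldsymbol d_j^*\|-4\tau\ge(1-\delta)\beta_{\min}-4\tau>0.
$$

Hence $j\in\hat{\mathcal S}$. Together with Step 2, this proves $\hat{\mathcal S}=\mathcal S^*$. $\square$

**Proof of Theorem 3.2:** Again put $\tau=\lambda/n$. Conditions (C2) and (C3) and Equation (3) give

$$
\rho=O_p(\rho_n)=o_p(\tau),\qquad\delta=O_p\Big(\frac{err}{\sqrt n\,\sigma_{\mathbf B}}\Big)=o_p(\tau),\qquad\kappa=O_p(1).
$$

Also $\tau\le\beta_{\min}/5\le2C/5$ by Condition (C1), so $\delta=o_p(1)$. With probability tending to one, therefore, $2(\rho+\delta\kappa)\le\tau$ and $\delta<1/5$. On this event $\tau\le\beta_{\min}/5<(1-\delta)\beta_{\min}/4$, so Equation (2) holds and Proposition 3.1 gives $\hat{\mathcal S}=\mathcal S^*$. $\square$
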